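# NEARLY MATCHING BOUNDS ON THE DETERMINISTIC COST OF A COMPONENTWISE NONLINEARITY IN SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear saddle-point systems must be solved in order to solve a nonlinear one. The nonlinearity is a known scalar law $\psi$, applied to each of $n$ components, with difference quotients in $[1,\kappa]$. It need not be differentiable. Methods are deterministic and reach the $m$ constraints only through exact linear solves, and all other work is free. For every such law we determine the number of solves up to a logarithmic factor. It is given by an index $\nu(n)$, defined through the smallest correlation between $t$ and $\psi(t)$ on finite samples. A new algorithm reaches relative error $\varepsilon$ with $O(\nu(n)\log(2\kappa/\varepsilon))$ solves. Conversely, if $\nu(n)\le m\le n-\nu(n)$ and $\varepsilon\le\kappa^{-3/2}/5$, every deterministic method needs $\Omega(\nu(n))$ solves in the worst case. The constants are absolute. The orders $\sqrt\kappa$, $\sqrt n$ and $n^{(p-2)/(3p-2)}$, known from splitting, interior-point and $\ell_p$-regression methods, all arise from this one index.

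**Key words.** nonlinear saddle-point problems, Peaceman–Rachford splitting, oracle complexity

**AMS subject classifications.** 65H10, 65Y20, 90C25

## 1. Introduction.

We study the nonlinear saddle-point system

$$
F(x)+By=f,\qquad B^tx=g, \tag{1.1}
$$

in which $B\in R^{n\times m}$ has rank $m$ and

$$
F(x)=Mx+\Psi(x),\qquad \Psi(x)=(\psi(x_1),\dots,\psi(x_n))^t. \tag{1.2}
$$

Here $M$ is symmetric positive semidefinite and $\psi$ is an increasing function, which we call the *law*. Nonlinear resistive networks, penalized inequality constraints and regression with a convex loss lead to such systems. Iterative methods reduce (1.1) to a sequence of linear problems

$$
Ax+By=r,\qquad B^tx=h, \tag{1.3}
$$

with $A$ symmetric positive definite.

Inexact Uzawa methods for (1.3) were analyzed in [4], and for nondifferentiable $F$ in [8]. Hu and Zou [13] treated the linear and nonlinear problems side by side in order to understand what separates them. They measured nonlinearity by two constants in an energy norm, both equal to one in the linear case, and proved local convergence with fixed inner tolerances. Their comparison suggests a global question. If linear problems could be solved perfectly, how many would a given nonlinearity cost, and which property of $\psi$ decides this?

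The known upper bounds come from separate theories. Let $\kappa$ bound the ratio of the slopes of $\psi$, and ignore logarithms.

- Peaceman–Rachford splitting needs $O(\sqrt\kappa)$ solves [11], [16]. Accelerated gradient methods have the same dependence on $\kappa$ [7], [20].
- Interior-point methods need $O(\sqrt n)$ solves [18], [19].
- Width reduction, which originates in [9], gives $O_p(n^{(p-2)/(3p-2)})$ for $\ell_p$-regression with $p>2$ [2], and bounds of order $n^{1/3}$ for certain quasi-self-concordant losses [1].

Better bounds are available for randomized methods when the rank is small [15], and for M-matrices [22]. The lower bounds in [10], [21] concern particular families of interior-point methods. Those in [3], [17], [20] concern methods that do not know the objective. We know of no result that determines the cost of a general known law.

This paper gives such a result. Let $1/\chi(N)$ be the infimum of the correlation coefficient of $t$ and $\psi(t)$ over samples of size $N$, and put

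$$
\nu(n)=\max_{2\le N\le n}\min\{\chi(N),\,n/N\}. \tag{1.4}
$$

We construct one algorithm that uses $O(\nu(n)\log(2\kappa/\varepsilon))$ solves for every law. We then prove, again for every law, that $\Omega(\nu(n))$ solves are necessary when $\nu(n)\le m\le n-\nu(n)$ and $\varepsilon\le\kappa^{-3/2}/5$. The lower bound applies to all deterministic methods that reach $B$ only through (1.3). The slope ratio and the smoothness of the law do not determine the cost: section 5 gives two laws that agree in both respects and have indices of order $n^{1/2}$ and $n^{1/7}$.

Several ingredients have precedents. Successive localization of a separable problem appears in [12], and a homotopy with one preconditioner per stage in [5]. Exact treatment of a few unknowns through precomputed columns is the capacitance matrix technique [6]. Related uses of learned matrix information and of fixed-point equations appear in [14], [23]. The lower bound uses a resisting oracle in the sense of [17].

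Section 2 defines the model and states the main theorem. The algorithm is presented and analyzed in section 3, and the lower bound is proved in section 4. Section 5 evaluates the index for several laws.

## 2. An index of nonlinearity.

**2.1. Notation and assumptions.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathrm{Id}$ for the identity. Throughout, $n\ge2$ and

$$
1\le\frac{\psi(t)-\psi(t')}{t-t'}\le\kappa\qquad\forall\,t\ne t'. \tag{2.1}
$$

Every strongly monotone Lipschitz law has this form after scaling. System (1.1) then has a unique solution $\{x^*,y^*\}$. Set

$$
e(t,t')=(t-t')(\psi(t)-\psi(t'))\ge0 .
$$

For a nonconstant sample $t_1,\dots,t_N$, let $\bar t$ and $\bar\psi$ be the means of the $t_i$ and of the $\psi(t_i)$. Define $a,b,\gamma>0$ by

$$
\begin{aligned}
a^2&=\sum_i(t_i-\bar t)^2=\frac1N\sum_{i<l}(t_i-t_l)^2,\\
b^2&=\sum_i(\psi(t_i)-\bar\psi)^2=\frac1N\sum_{i<l}(\psi(t_i)-\psi(t_l))^2,\\
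\gamma&=\sum_i(t_i-\bar t)(\psi(t_i)-\bar\psi)=\frac1N\sum_{i<l}e(t_i,t_l).
\end{aligned} \tag{2.2}
$$

Then $\chi(N)$ is the supremum of $ab/\gamma$ over these samples, and $\nu=\nu(n)$ is given by (1.4). For an affine law, $\chi=\nu=1$.

LEMMA 2.1. *We have $1\le\chi(N)\le\min\{\sqrt\kappa,N-1\}$, and hence $1\le\nu\le\min\{\sqrt\kappa,\sqrt n\}$. Moreover, some $N\in\{2,\dots,n\}$ satisfies $\chi(N)\le2\nu$ and $n/N\le2\nu$.*

*Proof.* The Cauchy–Schwarz inequality gives $\chi\ge1$. By (2.1) and (2.2), $a^2\le\gamma$ and $b^2\le\kappa\gamma$, so $\chi\le\sqrt\kappa$.

Order the sample increasingly. Both centered vectors in (2.2) are then nonnegative combinations of the centered indicator vectors $c_k$ of $\{k+1,\dots,N\}$. For $1\le k\le l<N$,

$$
\frac{(c_k,c_l)}{\|c_k\|\,\|c_l\|}=\Big(\frac{k(N-l)}{l(N-k)}\Big)^{1/2}\ge\frac1{N-1}.
$$

The triangle inequality now gives $ab\le(N-1)\gamma$.

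For the last assertion, let $N_1\le n$ be the least integer $\ge2$ with $\chi(N_1)\ge n/N_1$. If $N_1=2$, then $n=2$ and we take $N=2$. Otherwise $N=N_1-1$ satisfies $\chi(N)<n/N\le2n/N_1\le2\nu$. □

**2.2. The main result.** A *method* is given $\psi,\kappa,M,f,g$, the tolerance $\varepsilon$ and an initial guess $x_0$, but not $B$. In one *call* it chooses any symmetric positive definite $A$ and any $r,h$, and receives the exact solution of (1.3). Each choice may depend on all earlier answers. Other computations are unrestricted.

Let $\mathcal N(\psi,n,m,\varepsilon)$ be the least number of calls with which some deterministic method returns, for all data, a vector $\hat x$ satisfying

$$
\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|. \tag{2.3}
$$

THEOREM 2.2. *There are absolute constants $c,C>0$ such that the following hold for every law satisfying (2.1).*

(i) *If $1\le m\le n$ and $0<\varepsilon<1$, then $\mathcal N(\psi,n,m,\varepsilon)\le C\,\nu(n)\log(2\kappa/\varepsilon)$.*

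(ii) *If $\nu(n)\le m\le n-\nu(n)$ and $0<\varepsilon\le\kappa^{-3/2}/5$, then $\mathcal N(\psi,n,m,\varepsilon)\ge c\,\nu(n)$. This remains true if the data are restricted to $M=0$ and $B^tB=\mathrm{Id}$.*

Part (i) is proved in section 3 and part (ii) in section 4.

*Remark 2.1.* When $B^tB=\mathrm{Id}$, a product with $B$ or $B^t$ takes one call, and so does an exact solve with any Schur complement $B^tA^{-1}B$. Nonlinear solves with $F$ are free. Thus (ii) covers Uzawa, Newton and splitting methods built from these operations, including the method of [13] with exact inner solves. It does not cover randomized methods or methods that inspect the entries of $B$.

*Remark 2.2.* A method that halves the error can be restarted. Under the same condition on $m$, part (ii) therefore gives $\mathcal N\ge c'\nu/\log(2\kappa)$ for every $\varepsilon\le1/2$. A logarithmic gap between (i) and (ii) remains.

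## 3. A splitting algorithm for general laws.

The algorithm keeps one interval for each component of $x^*$. Each stage replaces these by intervals of half the "area," in the following sense.

**3.1. Chords and their properties.** For $\mu>0$, a *$\mu$-chord* is an interval $I=[l,r]$ with $e(l,r)=\mu$. Every $l$ is the left endpoint of exactly one $\mu$-chord, and $r$ increases continuously with $l$. Hence the $\mu$-chords are totally ordered. The *center* of $I$ is

$$
(\bar x_I,\bar s_I)=\tfrac12\big(l+r,\ \psi(l)+\psi(r)\big).
$$

The centers form the graph of a function on $R$ that again satisfies (2.1). This graph serves as a smoothed law.

For $t\in R$, let $a_I(t)$ be the length of the smallest interval containing $I$ and $t$, and let $b_I(t)$ be the length of its image under $\psi$. Put

$$
d_I(t)=a_I(t)b_I(t)\ge\mu,\qquad \sigma_I(t)=b_I(t)/a_I(t).
$$

LEMMA 3.1. (i) *For every $\mu$-chord $I$ and every $t$,*

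$$
4(t-\bar x_I)(\psi(t)-\bar s_I)\ge2d_I(t)-3\mu .
$$

(ii) *Let $I^i$ be finitely many $\mu$-chords with weights $\lambda_i>0$, and let $I$ be a weighted median of them. Then $d_I(t)\le2\sum_i\lambda_id_{I^i}(t)/\sum_i\lambda_i$ for every $t$.*

*Proof.* The left side in (i) equals $2e(t,l)+2e(t,r)-\mu$. If $t\notin I$, one of $e(t,l)$ and $e(t,r)$ equals $d_I(t)$. If $t\in I$, then $d_I(t)=\mu$. In both cases $e(t,l)+e(t,r)\ge d_I(t)-\mu$, which gives (i).

If $t$ lies to the right of $I$, then $d_{I^i}(t)\ge d_I(t)$ for all $I^i\le I$, and these chords carry at least half of the weight. The case of $t$ to the left is symmetric. If $t\in I$, then $d_I(t)=\mu\le d_{I^i}(t)$ for all $i$. □

Fix an integer $N\ge2$. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma_I$ on the compact interval $\{t:d_I(t)\le N\mu\}$, and define

$$
D(I,N)=\sqrt{\sigma_-\sigma_+},\qquad \omega(I,N)=\sqrt{\sigma_+/\sigma_-}.
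$$

The next lemma connects these quantities with the index.

LEMMA 3.2. *Let $D=D(I,N)$ and $\omega=\omega(I,N)$. Then $\omega\le512\,\chi(N)$, and*

$$
\sqrt D\,a_I(t)+\frac{b_I(t)}{\sqrt D}\le
\begin{cases}
2\sqrt{\omega\,d_I(t)}&\text{if } d_I(t)\le N\mu,\\[2pt]
2d_I(t)\sqrt{\omega/(N\mu)}&\text{if } d_I(t)>N\mu .
\end{cases} \tag{3.1}
$$

*Proof.* We omit the subscript $I$. The first case of (3.1) follows from $a^2=d/\sigma$ and $b^2=d\sigma$. In the second case, take $t'$ between $I$ and $t$ with $d(t')=N\mu$. Then

$$
a(t)=\frac{d(t)}{b(t)}\le\frac{d(t)}{b(t')}=a(t')\frac{d(t)}{N\mu},
$$

and the same holds with $a$ and $b$ exchanged. It remains to apply the first case at $t'$.

We turn to the bound on $\omega$. If $d(t)\le N\mu$, the identities $\sigma=b^2/d=d/a^2$ show that $\sigma(t)$ is within a factor $N$ of $\sigma(l)$. Thus $\omega\le N$, which settles the case $N<8$.

Let $N\ge8$. Choose $u,v$ outside the interior of $I$ at which $\sigma_-$ and $\sigma_+$ are attained. Write $d(u)=h_u\mu$ and $d(v)=h_v\mu$, with $1\le h_u,h_v\le N$. Form a sample of size $N$ with $n_u=\lceil N/(8h_u)\rceil$ copies of $u$ and $n_v=\lceil N/(8h_v)\rceil$ copies of $v$. Divide the remaining points as evenly as possible between $l$ and $r$. Each endpoint receives at least $N/8$ points.

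One endpoint is at distance $a(u)$ from $u$, and $a(u)^2=h_u\mu/\sigma_-$. Arguing likewise for $v$, we obtain

$$
\sum_{i<j}(t_i-t_j)^2\ge\frac{N^2\mu}{64\sigma_-},\qquad
\sum_{i<j}(\psi(t_i)-\psi(t_j))^2\ge\frac{N^2\mu\,\sigma_+}{64}.
$$

Since $b(u)a(v)\ge\mu$, we have $a(u)b(v)\le h_uh_v\mu$, and similarly with $u$ and $v$ exchanged. Hence

$$
e(u,v)\le(a(u)+a(v))(b(u)+b(v))\le4h_uh_v\mu .
$$

Using $n_u\le9N/(8h_u)$ and $n_v\le9N/(8h_v)$, we find

$$
\sum_{i<j}e(t_i,t_j)\le N^2\mu\Big(\frac14+\frac98+\frac98+\frac{81}{16}\Big)\le8N^2\mu .
$$

By (2.2), $\chi(N)\ge\omega/512$. □

**3.2. The algorithm and its convergence.** Let $D$ be a positive diagonal matrix. To a pair $(x,s)\in R^n\times R^n$ we assign

$$
z=D^{1/2}x+D^{-1/2}s,\qquad w=D^{1/2}x-D^{-1/2}s .
$$

Any two pairs satisfy

$$
\|z-z'\|^2-\|w-w'\|^2=4(x-x',s-s'). \tag{3.2}
$$

Given $w$, one call solves

$$
(M+D)x+By=f+D^{1/2}w,\qquad B^tx=g .
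$$

The pair $(x,s)$ with $s=f-Mx-By$ has the prescribed $w$, and its $z$-vector is

$$
2D^{1/2}x-w=:Uw+c .
$$

The matrix $U$ is symmetric because the saddle-point matrix is. Two such pairs satisfy $(x-x',s-s')=-(M(x-x'),x-x')\le0$, so (3.2) gives $\|U\|\le1$. The vector $c$, or any column of $U$, costs one call. The vectors $z^*,w^*$ of the pair $(x^*,\Psi(x^*))$ satisfy $z^*=Uw^*+c$.

Now fix $\mu$. For $z\in R^n$, let $I_j(z_j)$ be the unique $(\mu/2)$-chord whose center $(\bar x,\bar s)$ satisfies $D_j^{1/2}\bar x+D_j^{-1/2}\bar s=z_j$. Put $W(z)_j=D_j^{1/2}\bar x-D_j^{-1/2}\bar s$. The difference quotients of this scalar map have the form $(D_j-\sigma)/(D_j+\sigma)$ with $\sigma\in[1,\kappa]$. Thus $W$ is a strict contraction.

**Algorithm 3.1** (one stage). *Given $\mu$-chords $I_1,\dots,I_n$, produce $(\mu/2)$-chords as follows.*

*Step 1.* Choose $N\in\{2,\dots,n\}$ to minimize $\omega+n/N$, where $\omega=\max_j\omega(I_j,N)$. Set

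$$
D_j=D(I_j,N),\qquad \tau=2\sqrt{\omega N\mu},\qquad \Lambda=128\,\omega .
$$

Let $z^0$ be the $z$-vector of the centers of the $I_j$. Compute $c$, and set $v=0$ and $H=\emptyset$.

*Step 2.* For $i=1,2,\dots$, perform (a)–(c) until $\sum_i\lambda_i=\Lambda$.

(a) Set $z^i_j=z^0_j+v_j$ for $j\notin H$. Determine the other components from

$$
z^i_j=(UW(z^i)+c)_j,\qquad j\in H. \tag{3.3}
$$

(b) Compute $\rho^i=UW(z^i)+c-z^i$ with one call. Let $\lambda_i$ be the largest number in $(0,1]$ with $\sum_{l\le i}\lambda_l\le\Lambda$ and $\|v+\lambda_i\rho^i\|_\infty\le\tau$. Replace $v$ by $v+\lambda_i\rho^i$.

(c) Add to $H$ every new index $j$ with $|v_j|=\tau$, and compute the $j$th column of $U$.

*Step 3.* For each $j$, return a weighted median $I_j^+$ of the chords $I_j(z^i_j)$, with weights $\lambda_i$.

System (3.3) is a fixed-point equation for a strict contraction, so it has a unique solution. It needs no call, because the rows of $U$ indexed by $H$ are known by symmetry. The residual $\rho^i$ vanishes on $H$, and $|v_j|<\tau$ outside $H$. Hence $\lambda_i$ is well defined.

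THEOREM 3.3. *Suppose that the input of Algorithm 3.1 satisfies*

$$
\sum_jd_{I_j}(x_j^*)\le4n\mu. \tag{3.4}
$$

*Then the output satisfies (3.4) with $\mu/2$ in place of $\mu$. Throughout the stage $|H|\le128n/N$, and the number of calls is at most*

$$
128\,\omega+256\,n/N+2=O(\nu(n)).
$$

*Remark 3.1.* All calls in a stage use the same matrix $M+D$. The nonlinear systems (3.3) have $O(\nu)$ unknowns, hence $O(\sqrt n)$. The algorithm does not need to know $\chi$ or $\nu$. We have not tried to make the constants small.

*Remark 3.2.* The components may obey different laws satisfying (2.1). The upper bound and its proof are unchanged if $\chi$ is replaced by its maximum over these laws.

**3.3. Analysis of Algorithm 3.1.**

*Proof of Theorem 3.3.* Write $\zeta=z^*-z^0$ and $d^i=\sum_jd_{I_j(z_j^i)}(x^*_j)$. By $\|U\|\le1$, identity (3.2), and Lemma 3.1(i) for $(\mu/2)$-chords,

$$
\|z^i+\rho^i-z^*\|^2\le\|W(z^i)-w^*\|^2\le\|z^i-z^*\|^2-2d^i+\tfrac32n\mu .
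$$

On the support of $\rho^i$ we have $z^i-z^*=v-\zeta$, where $v$ is taken before the update. Therefore

$$
2(\rho^i,v-\zeta)+\|\rho^i\|^2\le\tfrac32n\mu-2d^i .
$$

As $\lambda_i\le1$, the update increases $\|v\|^2-2(v,\zeta)$ by at most $\lambda_i(\tfrac32n\mu-2d^i)$. Summing over the steps taken so far gives

$$
\|v\|^2-2(v,\zeta)+2\sum_i\lambda_id^i\le\tfrac32n\mu\Lambda=192\,\omega n\mu. \tag{3.5}
$$

Each $|\zeta_j|$ is at most the left side of (3.1) for $I=I_j$ and $t=x_j^*$. For the indices in the first case of (3.1) we use the Cauchy–Schwarz inequality. For the others we use $|v_j|\le\tau$. With (3.4), this yields

$$
2(v,\zeta)\le8\|v\|\sqrt{\omega n\mu}+32\,\omega n\mu\le\tfrac12\|v\|^2+64\,\omega n\mu .
$$

Inserting this in (3.5), we obtain

$$
\tfrac12\|v\|^2+2\sum_i\lambda_id^i\le256\,\omega n\mu. \tag{3.6}
$$

Since $|v_j|=\tau$ on $H$, it follows that $|H|\le512\,\omega n\mu/\tau^2=128n/N$. Every step but the last either has $\lambda_i=1$ or enlarges $H$. So there are at most $\Lambda+|H|+1$ steps. Adding the calls for $c$ and for the columns gives the stated count. It is $O(\nu)$ by the choice of $N$ and Lemmas 2.1 and 3.2.

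At the end of the stage, (3.6) gives $\sum_i\lambda_id^i\le\Lambda n\mu$. By Lemma 3.1(ii),

$$
\sum_jd_{I_j^+}(x_j^*)\le2n\mu=4n(\mu/2).\qquad\square
$$

*Proof of Theorem 2.2(i).* We first estimate $\delta=\|x_0-x^*\|$. Take $D=\mathrm{Id}$, let $z,w$ belong to $(x_0,\Psi(x_0))$, and compute $\rho=Uw+c-z$ with one call. By (2.1),

$$
\|w-w^*\|\le\frac{\kappa-1}{\kappa+1}\|z-z^*\|,\qquad 2\delta\le\|z-z^*\|\le2\kappa\delta .
$$

Hence $2\delta/\kappa\le\|\rho\|\le4\kappa\delta$, and $R_0=\kappa\|\rho\|/2$ satisfies $\delta\le R_0\le2\kappa^2\delta$. If $R_0=0$, we return $x_0$.

Otherwise, put $\mu_0=\kappa^2R_0^2/n$ and let $I_j$ be the $\mu_0$-chord with left endpoint $(x_0)_j$. Its length is at most $\sqrt{\mu_0}$, and its image has length at most $\sqrt{\kappa\mu_0}$. With $\delta_j=|(x_0)_j-x_j^*|$,

$$
d_{I_j}(x_j^*)\le\mu_0+2\kappa\sqrt{\mu_0}\,\delta_j+\kappa\delta_j^2\le2\mu_0+2\kappa^2\delta_j^2 .
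$$

Thus (3.4) holds. Perform $s$ stages and let $\hat x$ consist of the midpoints of the final chords. Since $(t-\bar x_I)^2\le d_I(t)$,

$$
\|\hat x-x^*\|^2\le4n\mu_02^{-s}\le16\kappa^62^{-s}\delta^2 .
$$

The choice $s=\lceil\log_2(16\kappa^6/\varepsilon^2)\rceil$ gives (2.3). □

## 4. A lower bound for deterministic methods.

We construct two constraint matrices that produce the same answers but have different solutions. A weakly correlated sample supplies many directions in which $x$ or $\Psi(x)$ can be moved at little cost in energy. Each call uses up only four of these directions.

**4.1. Notation and the choice of data.** Until the last paragraph of this section, assume $\nu\ge600\cdot4096$. Let $N$ attain the maximum in (1.4). Then $\chi(N)\ge\nu$ and $n/N\ge\nu$, and $N\ge\nu$ by Lemma 2.1. Fix a sample $t_1,\dots,t_N$ with $ab/\gamma\ge\nu/2$, and set

$$
\theta=\tfrac1{32},\qquad Q=\lfloor\nu/4096\rfloor,\qquad n'=QN,\qquad k=\lfloor Q/16\rfloor .
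$$

These numbers satisfy

$$
Q\ge600,\qquad n'<n,\qquad Q\gamma\le\tfrac12ab\theta^2,\qquad 10^{-5}\nu\le k\le\frac{\sqrt{n'}}{1024},\qquad 2k+2\le\nu. \tag{4.1}
$$

Choose a set $\Omega$ of $n'$ indices and an index $j_0\notin\Omega$, with unit vector $\mathbf e$. Take $M=0$ and

$$
x_0=\bar t\,(1,\dots,1)^t+a\theta\,\mathbf e,\qquad
f_j=\begin{cases}\bar\psi,&j\in\Omega,\\ \psi(\bar t)-b\theta,&j=j_0,\\ \psi(\bar t),&\text{otherwise.}\end{cases} \tag{4.2}
$$

A *block* is a set of $N$ indices in $\Omega$. An *$X$-vector* has the entries $(t_i-\bar t)/a$, in some order, on a block and is zero elsewhere. A *$Y$-vector* is formed in the same way from $(\psi(t_i)-\bar\psi)/b$. Both kinds are unit vectors whose entries sum to zero.

We shall draw these vectors at random. The randomness serves only to prove that a suitable choice exists.

**4.2. Construction of the answers.**

LEMMA 4.1. *Let $\Omega'\subset\Omega$ have at least $3n'/4$ elements, and let the subspace $E\subset R^n$ contain all zero-sum vectors supported in $\Omega'$. Let $\hat A$ be symmetric positive definite on $E$, and let $\hat r\in E$. One can draw successively two $X$-vectors $X^\pm$ and two $Y$-vectors $Y^\pm$ on disjoint blocks in $\Omega'$, and then choose $u,v\in E$, so that:*

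(i) *$(u,v)=0$, $\|u\|\le2$, $\|v\|\le2$, and $\hat r\in\operatorname{span}\{\hat Au,v\}$;*

(ii) *$\pm(u,Y^\pm)\ge1/8$ and $\pm(v,X^\pm)\ge1/8$;*

(iii) *given the previous draws, each drawn vector $Z$ satisfies $\mathbb E(Z,q)^2\le8\|q\|^2/n'$ for every $q\in R^n$.*

*Proof.* If $\hat r=0$, replace it by any nonzero vector of $E$. For $\tau>0$, the operator $T=\tau(\hat A+\tau\,\mathrm{Id})^{-1}$ on $E$ has its spectrum in $(0,1)$. By continuity we can choose $\tau$ so that the compression of $T$ to the zero-sum vectors on $\Omega'$ has mean eigenvalue $1/2$. Put $z=T\hat r/\|T\hat r\|$.

Consider one of the four draws. Let $\Pi$ be the orthogonal projection onto the zero-sum vectors supported on the indices of $\Omega'$ that are still unused. At most $3N$ indices have been removed, so $\operatorname{rank}\Pi\ge n'/2$. For a uniformly placed vector $Z$ of the required kind, permutation invariance gives

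$$
\mathbb E\,ZZ^t=\Pi/\operatorname{rank}\Pi. \tag{4.3}
$$

Consequently $|\mathbb E(TZ,Z)-\tfrac12|\le3/Q\le0.005$. Since $0\le(TZ,Z)\le1$, each of the events $(TZ,Z)\ge\frac14$ and $(TZ,Z)\le\frac34$ has probability greater than $0.32$.

We require the first event for a $Y$-vector and the second for an $X$-vector. We also require $|(Z,z)|\le1/40$, and $|(Z,TZ')|\le1/40$ for each of the at most three vectors $Z'$ already drawn. By (4.3) and Chebyshev's inequality, these extra conditions fail with probability at most $12800/n'<0.01$. All requirements therefore hold with probability at least $1/4$. We draw $Z$ conditionally on them, and (iii) follows from (4.3).

Let $w=X^+-X^-+Y^+-Y^-$. Then $\|w\|=2$ and $\|Tw-w/2\|<1$. So there is $\alpha\in(0,2]$ for which

$$
u=Tw+\alpha z,\qquad v=w-u
$$

satisfy $\|u-w/2\|=1$. This equality means $(u,v)=0$, and hence $\|u\|^2+\|v\|^2=4$. Moreover,

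$$
\hat Au-\tau v=(\hat A+\tau\,\mathrm{Id})u-\tau w=\alpha(\hat A+\tau\,\mathrm{Id})z
$$

is a nonzero multiple of $\hat r$. This proves (i). Finally, each quantity in (ii) is at least $\frac14-\frac3{40}-\frac2{40}=\frac18$. □

We apply the lemma in $k$ rounds. Round $i$ receives a symmetric positive definite $A$ and a vector $r$. It produces $X_i^\pm,Y_i^\pm$ on unused blocks, together with $u_i,v_i$. Since $4kN\le n'/4$, enough unused indices always remain.

Let $\mathcal X_i$ and $\mathcal Y_i$ be the spans of the $X$-vectors and $Y$-vectors of the first $i$ rounds, and put $E_i=(\mathcal X_i+\mathcal Y_i)^\perp$. These three spaces are mutually orthogonal. In the next lemma, $L_i$ is the part of $\ker B^t$ fixed so far, and $S_i$ is the part of the range of $B$ fixed so far.

LEMMA 4.2. *The rounds can be carried out so that there are increasing subspaces $L_i\perp S_i$, each of dimension $2i$, with the following properties.*

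(i) *The input of round $i$ satisfies $r\in AL_i+S_i$.*

(ii) *$u_i,v_i\in E_{i-1}$, and*

$$
L_i\subset\operatorname{span}\{u_1,\dots,u_i\}+\mathcal X_i,\qquad
S_i\subset\operatorname{span}\{v_1,\dots,v_i\}+\mathcal Y_i .
$$

*Proof.* We also maintain linear maps $\mathcal P_i:E_i\to S_i^\perp$ and $\mathcal D_i:E_i\to L_i^\perp$ with $\mathcal P_iq-q\in\mathcal X_i$ and $\mathcal D_iq-q\in\mathcal Y_i$. They satisfy

$$
(\mathcal P_iq,\mathcal D_iq')=(q,q'). \tag{4.4}
$$

By (4.4), $\mathcal P_iq\in L_i$ or $\mathcal D_iq\in S_i$ forces $q=0$. Counting dimensions then gives $L_i^\perp=S_i\oplus\mathcal D_iE_i$. We start with $L_0=S_0=\{0\}$ and identity maps.

Consider round $i$, and omit the subscript $i-1$. For $q\in E$, let $\tilde q$ be the unique vector of $\mathcal Pq+L$ with $A\tilde q\perp L$. Define $\hat Aq\in E$ by $A\tilde q\in\mathcal D\hat Aq+S$. Then

$$
(\hat Aq,q')=(A\tilde q,\mathcal Pq')=(A\tilde q,\tilde q'),
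$$

so $\hat A$ is symmetric positive definite. Similarly, choose $\ell\in L$ with $r-A\ell\perp L$, and define $\hat r\in E$ by $r-A\ell\in\mathcal D\hat r+S$.

Apply Lemma 4.1, with $\Omega'$ the set of unused indices, to obtain $X_i^\pm,Y_i^\pm,u_i,v_i$. Choose nonzero vectors $u'\in\operatorname{span}\{X_i^\pm\}$ orthogonal to $v_i$, and $v'\in\operatorname{span}\{Y_i^\pm\}$ orthogonal to $u_i$. Set

$$
L_i=L+\mathcal P\operatorname{span}\{u_i,u'\},\qquad S_i=S+\mathcal D\operatorname{span}\{v_i,v'\}.
$$

The two spans are orthogonal to each other, and each has dimension two by Lemma 4.1(ii). In view of (4.4), $L_i\perp S_i$ and both have dimension $2i$. Property (ii) is immediate. Property (i) follows from $\hat r\in\operatorname{span}\{\hat Au_i,v_i\}$, because $\tilde u_i\in L_i$ and $\mathcal Dv_i\in S_i$.

Finally, for $q\in E_i$ define

$$
\mathcal P_iq=\mathcal P\Big(q-\frac{(q,v_i)}{(X_i^+,v_i)}X_i^+\Big),\qquad
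\mathcal D_iq=\mathcal D\Big(q-\frac{(q,u_i)}{(Y_i^+,u_i)}Y_i^+\Big).
$$

The argument of $\mathcal P$ is orthogonal to $v_i$ and $v'$. The argument of $\mathcal D$ is orthogonal to $u_i$ and $u'$. By (4.4), the new maps have the required properties. □

LEMMA 4.3. *Using $k$ rounds, one can specify $g$ and answer $k-1$ calls so that the following holds. For every $m$-dimensional subspace $S$ with $S_k\subset S\subset L_k^\perp$, some $B$ with range $S$ and $B^tB=\mathrm{Id}$ satisfies $B^tx_0=g$ and reproduces all the answers.*

*Proof.* We build an isometry $\iota$ from a subspace of the current $S_i$ into $R^m$. Round 1 receives $(\mathrm{Id},x_0)$ and yields $x_0=\ell+s$ with $\ell\in L_1$ and $s\in S_1$. Define $\iota$ on the span of $s$, and put $g=\iota s$.

When the $i$th call $(A,r,h)$ arrives, $i$ rounds are complete, and the domain of $\iota$ has dimension at most $2i-1$. Since $\dim S_i=2i$, we can extend $\iota$ by at most one dimension so that $h=\iota s_h$ for some $s_h\in S_i$. Round $i+1$ receives $(A,r-As_h)$ and yields

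$$
r-As_h=A\ell+s,\qquad \ell\in L_{i+1},\quad s\in S_{i+1}.
$$

Extend $\iota$ to $s$, which is possible because $m\ge2k$, and answer $x=s_h+\ell$, $y=\iota s$.

Given $S$, extend $\iota$ to an isometry of $S$ onto $R^m$, and take $B=\iota^{-1}$. Then $By=s$ and $B^tx=h$ for every call, and $B^tx_0=g$. □

Now fix a deterministic method that makes fewer than $k$ calls, and answer it as above. If it stops early, complete the $k$ rounds with arbitrary inputs.

LEMMA 4.4. *For some outcome of the draws, there are vectors*

$$
\xi=-\theta\,\mathbf e+\sum_{i=1}^k\lambda_iX_i,\qquad
\eta=\theta\,\mathbf e+\sum_{i=1}^k\lambda_i'Y_i \tag{4.5}
$$

*with $X_i\in\{X_i^\pm\}$, $Y_i\in\{Y_i^\pm\}$ and $\lambda_i,\lambda_i'\in[0,1]$, such that $\xi\perp S_k$ and $\eta\perp L_k$.*

*Proof.* For $1\le i\le k$, consider the sums

$$
\sum_{l>i}\sum_\pm|(X_l^\pm,v_i)|,\qquad \sum_{l>i}\sum_\pm|(Y_l^\pm,u_i)|. \tag{4.6}
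$$

The vectors $u_i,v_i$ are fixed before the later draws. By Lemma 4.1(iii), every term has conditional second moment at most $32/n'$. The conditional means in one sum therefore total at most $2k\sqrt{32/n'}<1/32$.

Subtracting these means leaves a martingale with variance at most $64k/n'$. By Chebyshev's inequality, the probability that any of the $2k$ sums exceeds $1/16$ is at most $2^{17}k^2/n'\le1/8$. Fix an outcome for which none does.

Any $\xi$ of the form (4.5) is orthogonal to $\mathcal Y_k$. By Lemma 4.2(ii), it is enough to arrange $(\xi,v_i)=0$ for all $i$. Since $v_i\perp\mathcal X_{i-1}$, this condition reads

$$
\lambda_i(X_i,v_i)=\theta(\mathbf e,v_i)-\sum_{l>i}\lambda_l(X_l,v_i).
$$

We solve these equations for $i=k,k-1,\dots,1$. The right side has absolute value at most $2\theta+\frac1{16}=\frac18$. By Lemma 4.1(ii), one of the choices $X_i=X_i^\pm$ gives a solution $\lambda_i\in[0,1]$. The vector $\eta$ is constructed in the same way. □

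**4.3. Proof of Theorem 2.2(ii).** Let $\varphi'=\psi$, and let $\varphi^*$ be the convex conjugate of $\varphi$. The solution of (1.1) minimizes

$$
\Phi(x)=\sum_j\varphi(x_j)-(f,x)
$$

over $x_0+\ker B^t$. The function $\Delta(t,s)=\varphi(t)+\varphi^*(s)-ts$ is convex in each variable and vanishes when $s=\psi(t)$. It also satisfies $\Delta(t,\psi(t'))+\Delta(t',\psi(t))=e(t,t')$. By (2.2),

$$
\frac1N\sum_{i,l}\Delta(t_i,\psi(t_l))=\gamma. \tag{4.7}
$$

Put $x^+=x_0+a\xi$ and $s^+=f+b\eta$. Outside $\Omega$ we have $(x_j^+,s_j^+)=(\bar t,\psi(\bar t))$, so $\Delta$ vanishes there. On the block of $X_i$, the pairs $(x_j^+,s_j^+)$ are

$$
\big((1-\lambda_i)\bar t+\lambda_it_l,\ \bar\psi\big),\qquad l=1,\dots,N.
$$

By Jensen's inequality and (4.7), their $\Delta$-values total at most $\gamma$. The same bound holds on the block of $Y_i$. Each other index of $\Omega$ contributes $\Delta(\bar t,\bar\psi)\le\gamma/N$. Hence, by (4.1),

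$$
\sum_j\Delta(x_j^+,s_j^+)\le Q\gamma\le\tfrac12ab\theta^2. \tag{4.8}
$$

We now apply Lemma 4.3 twice. Choose $B_1$ whose range contains $S_k$ and $\eta$ and is orthogonal to $L_k$. Let $x^{(1)}$ be the corresponding solution. Both $\xi$ and $x^{(1)}-x_0$ are orthogonal to $S_k$. We can therefore choose $B_2$ whose range contains $S_k$ and is orthogonal to $L_k$, $\xi$ and $x^{(1)}-x_0$. Let $x^{(2)}$ be its solution. The dimensions allow both choices, since $2k+2\le\nu\le\min\{m,n-m\}$.

As $s^+-f$ lies in the range of $B_1$, Young's inequality gives

$$
\Phi(x^{(1)})\ge(s^+-f,x_0)-\sum_j\varphi^*(s_j^+).
$$

As $x^+$ is feasible for $B_2$, we have $\Phi(x^{(2)})\le\Phi(x^+)$. Subtracting, and using $(\xi,\eta)=-\theta^2$ and (4.8), we obtain

$$
\Phi(x^{(1)})-\Phi(x^{(2)})\ge(s^+-f,x_0-x^+)-\sum_j\Delta(x_j^+,s_j^+)\ge\tfrac12ab\theta^2 .
$$

The point $x^{(1)}$ is also feasible for $B_2$, so the left side is at most $\frac\kappa2\|x^{(1)}-x^{(2)}\|^2$. Thus

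$$
\|x^{(1)}-x^{(2)}\|^2\ge ab\theta^2/\kappa. \tag{4.9}
$$

It remains to bound the initial errors. Since $x_0$ is feasible for both problems, strong convexity gives $\|x_0-x^{(i)}\|\le\|\Psi(x_0)-f\|$. Because $a\le b\le\kappa a$, the index $j_0$ contributes at most $4\kappa^2ab\theta^2$ to the square of the right side. The inequality $(\psi(t)-s)^2\le2\kappa\Delta(t,s)$ shows that $\Omega$ contributes at most $2\kappa Q\gamma\le\kappa ab\theta^2$. The other indices contribute nothing. Hence

$$
\|x_0-x^{(i)}\|^2\le5\kappa^2ab\theta^2,\qquad i=1,2. \tag{4.10}
$$

The method returns the same $\hat x$ for $B_1$ and $B_2$. If (2.3) held for both, (4.9) and (4.10) would imply $\kappa^{-1/2}\le2\sqrt5\,\kappa\varepsilon$. This is false for $\varepsilon\le\kappa^{-3/2}/5$. So at least $k\ge10^{-5}\nu$ calls are necessary.

Finally, suppose $\nu<600\cdot4096$. It suffices to show that one call is necessary. Take $M=0$, $x_0=0$, $g=0$ and $f\ne\Psi(0)$. Then $x^*=0$ exactly when $f-\Psi(0)$ lies in the range of $B$. Both cases occur with $B^tB=\mathrm{Id}$, because $1\le m\le n-1$. No single output satisfies (2.3) in both. □

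## 5. Examples.

We write $\asymp$ for equality up to constant factors. In section 5.2, these factors and those implied by $\lesssim$ and $\gtrsim$ may depend on $p$.

**5.1. Laws with two different limiting slopes.**

COROLLARY 5.1. *Suppose that $\psi$ satisfies (2.1). Suppose also that either its one-sided derivatives at some point, or the limits of $\psi(t)/t$ at $\pm\infty$, are $1$ and $\kappa$. Then*

$$
\nu(n)\asymp\min\{\sqrt\kappa,\sqrt n\}.
$$

*Proof.* The ratio $ab/\gamma$ is unchanged by translating, dilating or centrally reflecting the graph of $\psi$, and it is continuous under pointwise limits of laws. For the lower bound we may therefore take $\psi(t)=t$ for $t\ge0$ and $\psi(t)=\kappa t$ for $t\le0$.

For $N\ge4$, the sample $1,-\kappa^{-1/2},0,\dots,0$ has $a^2\ge1/2$, $b^2\ge\kappa/2$ and $\gamma\le2+\sqrt\kappa/N$. Hence $\chi(N)\ge\frac16\min\{\sqrt\kappa,N\}$. The result follows from (1.4) and Lemma 2.1. □

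**5.2. Symmetric power laws.**

COROLLARY 5.2. *Let $p>2$, $T\ge1$, $\psi(0)=0$ and $\psi'(t)=\min\{1+|t|,T\}^{p-2}$, so that $\kappa=T^{p-2}$. Then*

$$
\nu(n)\asymp\min\big\{\sqrt\kappa,\ n^{(p-2)/(3p-2)}\big\}.
$$

*Proof.* By (1.4), it suffices to show that $\chi(N)\asymp\min\{\sqrt\kappa,N^{(p-2)/(2p)}\}$.

Given a sample, let $t_0$ be a median, and set $\delta_i=|t_i-t_0|$. Write $e(t_i,t_0)=\sigma_i\delta_i^2$ when $\delta_i>0$, and omit the other indices from the sums below. Put $E=\sum_i\sigma_i\delta_i^2$. For each $i$, at least $N/2$ points $t_l$ satisfy $e(t_i,t_l)\ge e(t_i,t_0)$. Hence $\gamma\ge E/4$.

Let $\delta=\max_i\delta_i$ and $\sigma=\psi'(|t_0|+\delta)$. On at least a quarter of the segment from $t_0$ to $t_i$ we have $|t|\ge(|t_0|+\delta_i)/6$. Therefore $\sigma_i\asymp\psi'(|t_0|+\delta_i)$, and

$$
(\delta_i/\delta)^{p-2}\sigma\lesssim\sigma_i\le\sigma,\qquad \sigma\delta^2\lesssim E .
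$$

In particular, $b^2\le\sum_i\sigma_i^2\delta_i^2\le\sigma E$. Splitting the indices according to whether $\delta_i\ge N^{-1/p}\delta$ gives

$$
a^2\le\sum_i\delta_i^2\lesssim N^{(p-2)/p}E/\sigma .
$$

Together with Lemma 2.1, this proves the upper bound on $\chi$.

For the lower bound, let $N\ge8$ and $h=\min\{T,N^{1/p}\}$. Place $\lceil h^p/4\rceil$ points at $1$, one point at $h$, and the rest at $0$. At least half of the points are zero, so $a^2\gtrsim h^p$ and $b^2\gtrsim h^{2p-2}$, while $\gamma\lesssim h^p$. Thus $\chi(N)\gtrsim h^{(p-2)/2}$. □

*Remark 5.1.* The laws $\psi$ and $\kappa\psi^{-1}$ have the same index. For $1<p<2$, inverting the law of Corollary 5.2 with exponent $p/(p-1)$ therefore gives $\nu(n)\asymp\min\{\sqrt\kappa,n^{(2-p)/(2+p)}\}$.

*Remark 5.2.* Let $\kappa=n$. The truncated Darcy–Forchheimer law $\psi'(t)=\min\{1+|t|,\kappa\}$ has $\nu\asymp n^{1/7}$ by Corollary 5.2. Its one-sided version $\psi'(t)=\min\{1+\max(t,0),\kappa\}$ has $\nu\asymp n^{1/2}$ by Corollary 5.1. The two laws have the same monotonicity constant, the same Lipschitz constant, and the same Lipschitz constant of the derivative. By Theorem 2.2, their worst-case deterministic costs for $m=\lfloor n/2\rfloor$ and $\varepsilon=\kappa^{-3/2}/5$ nevertheless differ by a factor $n^{5/14}$, up to a logarithm.
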